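\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.6in}]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}
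\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Alternating least-squares with missing values can simulate any flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating Least-Squares (ALS) or NIPALS algorithm is the classical method for the Weighted Low-Rank Approximation (WLRA) problem. With missing values its iterates can be unbounded, but the estimated subspace and the fitted values stay in compact sets and could be expected to converge. We prove that neither has to converge, and that their asymptotic behaviour is essentially arbitrary.

For every rank $k\ge2$ and every smooth flow trapped in a ball, we construct a pattern of missing values and an open set of data matrices, each with a unique exact completion of rank $k$, on which the imputed values follow an arbitrarily small perturbation of this flow, in logarithmic time and from an open set of starting points. Limit cycles and chaotic attractors therefore occur with positive probability. For special data the fitted values at observed positions do the same, in every rank including rank one.

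The proofs use the variable projection form of ALS near a discontinuity of the variable projection functional. We also show that the fitted values converge when the iterates are bounded and, in rank one, for almost all data.
\end{abstract}

\section{Introduction}

Consider a $p\times n$ real data matrix $\bX$, a matrix $\bW$ of nonnegative weights of the same shape and a rank $k$. The Weighted Low-Rank Approximation (WLRA) problem is
\begin{equation}\label{eq:P}\tag{P}
\min_{\bA\in\R^{p\times k},\ \bB\in\R^{k\times n}}\ \varphi^*(\bA,\bB)=\frac12\Vert\bX-\bA\bB\Vert_{\bW}^2 ,
\qquad \Vert\bY\Vert_{\bW}^2=\sum_{i,j}\bW_{ij}\bY_{ij}^2 .
\end{equation}
The positions in $\Omega=\{(i,j):\bW_{ij}>0\}$ are observed and the others are missing. For binary weights, \eqref{eq:P} is principal component analysis with missing values, or matrix completion. The Alternating Least-Squares (ALS) algorithm starts from $\bA^0$ and computes
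\begin{equation}\label{eq:ALS}\tag{ALS}
\bB^t\in\Argmin_{\bB}\varphi^*(\bA^t,\bB),\qquad
\bA^{t+1}\in\Argmin_{\bA}\varphi^*(\bA,\bB^t),\qquad \bY^t=\bA^t\bB^t .
\end{equation}
It goes back to the NIPALS method of Wold~\cite{Wo} and the criss-cross regressions of Gabriel and Zamir~\cite{GZ}. We call the entries of $\bY^t$ in $\Omega$ the fitted values, and the other entries the imputed values.

The cost decreases along the iterations, and every accumulation point of $(\bA^t,\bB^t)$ is stationary~\cite{GS}. Olikier et al.~\cite{OUV} bound the decay of the Riemannian gradient. The whole sequence converges if a ridge penalty is added, or under a uniform nondegeneracy condition on the regressions~\cite{XY,Us}. Recovery guarantees exist for random patterns and good starting points, beginning with~\cite{JNS}. Reviewing this literature, Terray~\cite[Section~4]{Te} observes that the behaviour of the unmodified sequence is not understood in general. In the conclusions of the same monograph he asks how the discontinuities of the variable projection functional, the barriers of Dai et al.~\cite{DMK}, are reflected in the factorized problem.

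It is known that imputed values can tend to infinity, since \eqref{eq:P} may have no solution~\cite{GG}, and that ALS often stagnates in practice~\cite{BF}. This does not decide the fate of the two quantities on which an analysis normally rests. The subspace $\ran(\bA^t)$ lies in the compact Grassmann manifold $\mathrm{Gr}(p,k)$, and the fitted values are bounded. We know of no earlier example in which all regressions are nonsingular and one of these two quantities fails to converge. The cycling example of Powell~\cite{Po} has three blocks of variables, and the examples in~\cite{AMA,BP} use specially designed nonanalytic costs.

We show that both quantities can fail to converge, and can in fact carry arbitrary dynamics. For $k\ge2$, Theorem~\ref{th:open} makes the subspace and the imputed values follow any prescribed flow, up to an arbitrarily small perturbation of the vector field. It holds for binary weights, on an open set of data and from an open set of starting points, although each of these problems has a unique solution with zero residual. Theorem~\ref{th:fit} does the same for the fitted values, for special data and every $k\ge1$. These are universality results in the spirit of those of Smale~\cite{Sm} for competing species and of Tao~\cite{Ta} for potential wells.

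The mechanism is the following. An ALS step is a gradient step for the variable projection functional, in a metric built from $\bB^t$. A column with exactly $k$ observed entries is fitted exactly and does not contribute to this functional. However, its coefficients blow up near the hypersurface where the $k$ corresponding rows of $\bA$ are dependent, which places this hypersurface at infinite distance. If the cost decreases towards it, the iterates approach it forever. The metric couples this approach to the directions in which the limiting cost is constant, and so produces a sideways drift of speed about $1/t$. This speed is not summable, and the drift can be programmed through the data.

The paper is organized as follows. Section~\ref{s:def} fixes the definitions. Section~\ref{s:bar} determines the dynamics of ALS in front of a barrier. Sections~\ref{s:open} and~\ref{s:fit} contain the two constructions. Section~\ref{s:pos} gives two convergence results which delimit them, and Section~\ref{s:con} concludes.

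\section{Definitions and preliminaries}\label{s:def}

The rows $\ba_i$ of $\bA$ and the columns $\bb_j$ of $\bB$ are regarded as vectors of $\R^k$, whose canonical basis is $\be_1,\dots,\be_k$. We identify a quadratic form with its symmetric matrix. The notation $x_t\asymp y_t$ means that $x_t/y_t$ stays between two positive constants.

\subsection{Variable projection form of the ALS algorithm}

\begin{definition}
A matrix $\bA$ is \emph{regular} if two conditions hold. First, for each $j$, the $\ba_i$ with $(i,j)\in\Omega$ span $\R^k$, so that $\varphi^*(\bA,\cdot)$ has a unique minimizer $\bB(\bA)$. Second, for each $i$, the columns $\bb_j$ of $\bB(\bA)$ with $(i,j)\in\Omega$ span $\R^k$.
\end{definition}

Regular matrices form an open set. On this set the variable projection functional $\psi(\bA)=\min_\bB\varphi^*(\bA,\bB)$ is analytic and the quadratic form
\[
g_\bA(\Delta)=\Vert\Delta\,\bB(\bA)\Vert_\bW^2,\qquad \Delta\in\R^{p\times k},
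\]
is positive definite. Since $\varphi^*$ is quadratic in $\bA$ and its derivative in $\bB$ vanishes at $\bB(\bA)$,
\begin{equation}\label{eq:step}
\varphi^*\big(\bA+\Delta,\bB(\bA)\big)=\psi(\bA)+\psi'(\bA)\Delta+\tfrac12g_\bA(\Delta).
\end{equation}
The ALS correction $\bA^{t+1}-\bA^t$ minimizes this expression at $\bA=\bA^t$. This is the Gauss--Seidel step of Ruhe and Wedin~\cite{RW}; see also~\cite[Section~6.1]{Te}.

Multiplying $\bA^t$ on the right by an invertible matrix multiplies $\bA^{t+1}$ by the same matrix and leaves $\psi$ and $\bY^t$ unchanged. We may therefore renormalize after each step, and our results apply equally to the normalized versions of ALS.

\subsection{Simulation of a flow}

Let $\K$ be a closed ball in $(0,\infty)^d$. Any ball can be translated into this orthant. A smooth vector field $v$ defined near $\K$ is \emph{inward} if it points strictly into $\K$ along the boundary. Its flow $\Phi_v^\tau$ then maps $\K$ into itself for $\tau\ge0$.

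\begin{definition}\label{d:sim}
ALS \emph{simulates} an inward field $v$ at the positions $(i_1,j_1),\dots,(i_d,j_d)$ if there are $\kappa>0$, an open set $\mathcal A\subset\R^{p\times k}$ and a continuous map $w:\mathcal A\to\K$, whose image contains the interior of $\K$, such that the following holds for every $\bA^0\in\mathcal A$.
\begin{enumerate}
\item All the iterates $\bA^t$ are regular.
\item For an increasing sequence $\sigma_t=\log t+O(1)$ with $\sigma_{t+1}-\sigma_t\to0$,
\[
\big(\bY^t_{i_1j_1},\dots,\bY^t_{i_dj_d}\big)=\Phi_v^{\kappa\sigma_t}\big(w(\bA^0)\big)+O(1/t).
\]
\item The set of accumulation points of $\ran(\bA^t)$ in $\mathrm{Gr}(p,k)$ is homeomorphic to the $\omega$-limit set of $w(\bA^0)$.
\end{enumerate}
\end{definition}

Thus each of these runs is asymptotic to an exact trajectory of $v$, and each trajectory starting inside $\K$ is obtained.

\section{The ALS algorithm in front of a barrier}\label{s:bar}

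\subsection{Desingularization of the iteration}

We number the rows from $0$ and put $I=\{0,2,3,\dots,k\}$, so that $I=\{0\}$ if $k=1$. Consider a WLRA problem with more than $k$ rows, called the \emph{core}. The symbols $\psi$, $g$ and $\bB(\bA)$ refer to the core. The \emph{full problem} has one more column, the \emph{barrier column}. It is observed with unit weights exactly on $I$, with the value $\rho\neq0$ in row $0$ and $\rho\gamma_m$ in row $m=2,\dots,k$.

Let $\Gamma(\bA)$ be the $k\times k$ matrix with rows $\ba_1,\ \ba_2-\gamma_2\ba_0,\dots,\ba_k-\gamma_k\ba_0$. The affine space $\mathcal S=\{\bA:\Gamma(\bA)=\bI_k\}$ is a chart of $\mathrm{Gr}(p,k)$, and we renormalize the iterates by $\bA\mapsto\bA\Gamma(\bA)^{-1}\in\mathcal S$. On $\mathcal S$ we write $\ba_0=(\varepsilon,\bz)$ with $\bz=(z_2,\dots,z_k)$. We use the coordinates $(q,\varepsilon)$, where $q$ consists of $\bz$ and of the rows of index greater than $k$.

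The rows indexed by $I$ have determinant $\varepsilon$. We call $\{\varepsilon=0\}$ the \emph{barrier}, since the regression for the barrier column loses rank there. Put
\[
f=\big(\partial_q\psi,\ \varepsilon\,\partial_\varepsilon\psi\big).
\]

\begin{lemma}\label{l:des}
On the set of points of $\mathcal S$ which are regular for the core, including those with $\varepsilon=0$, there is a positive definite matrix $\bG$, analytic in $(q,\varepsilon)$ and in the data, with the following properties.

(1) For $\varepsilon\ne0$ and $f$ small, an ALS step for the full problem satisfies
\begin{equation}\label{eq:norm}
\big(q^+-q,\ \log(\varepsilon^+/\varepsilon)\big)=-\bG^{-1}f+O(|f|^2),\qquad
\psi(q^+,\varepsilon^+)\le\psi(q,\varepsilon)-\tfrac12f^T\bG^{-1}f .
\end{equation}
Both $q^+$ and $\varepsilon^+/\varepsilon$ extend analytically to $\varepsilon=0$, and \eqref{eq:norm} holds there too, locally uniformly.

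(2) Suppose that all $\gamma_m$ vanish and $\ba_0=0$. If $\dot\bA$ is the tangent vector to $\mathcal S$ with coordinates $(\dot q,0)$, then
\begin{equation}\label{eq:G}
\bG(\dot q,\dot s)=\min_\Xi\ g_\bA(\dot\bA+\bA\Xi)+\rho^2(\dot s+\Xi_{11})^2,
\end{equation}
where $\Xi$ ranges over the $k\times k$ matrices with $\Xi_{21}=\dots=\Xi_{k1}=0$.
\end{lemma}

\begin{proof}
For $\varepsilon\ne0$ the barrier column is fitted exactly by the vector $\rho\be_1/\varepsilon$. The full problem thus has the functional $\psi$ and the metric $g_\bA(\Delta)+\rho^2\varepsilon^{-2}\sum_{i\in I}\Delta_{i1}^2$. Write $\Delta=S_\varepsilon\bD$, where $S_\varepsilon$ multiplies the entries $(i,1)$, $i\in I$, by $\varepsilon$. The metric becomes
\[
\hat g(\bD)=g_\bA(S_\varepsilon\bD)+\rho^2\sum_{i\in I}\bD_{i1}^2,
\]
which is analytic and positive definite at $\varepsilon=0$ as well.

Let $(q',\varepsilon')$ be the coordinates of $\bA+S_\varepsilon\bD$ after renormalization. They are analytic in $(q,\varepsilon,\bD)$ for small $\bD$. If $\varepsilon=0$, the rows of $\bA+S_0\bD$ indexed by $I$ have first coordinate zero, so $\varepsilon'=0$. Hence $\varepsilon'/\varepsilon$ is analytic, and
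\[
\big(q'-q,\ \log(\varepsilon'/\varepsilon)\big)=\Pi\bD+O(|\bD|^2)
\]
for a linear map $\Pi$. With $\Xi=\Gamma(\Delta)$, the renormalized matrix is $\bA+\Delta-\bA\Xi$ to first order. So $\Pi\bD$ consists of the $q$-coordinates of $\Delta-\bA\Xi$ and of the number
\[
\bD_{01}-\Xi_{11}-\sum_{m\ge2}z_m(\bD_{m1}-\gamma_m\bD_{01}).
\]
Taking $\bD$ with $\Gamma(\bD)=0$, for which $\Xi=0$, shows that $\Pi$ is onto.

We have $\psi(\bA+S_\varepsilon\bD)=\psi(q',\varepsilon')$, hence $\psi'(\bA)S_\varepsilon\bD=f^T\Pi\bD$. By \eqref{eq:step} the ALS correction is $\bD=-\hat g^{-1}\Pi^Tf$, and it lowers the cost by at least $\frac12\hat g(\bD)$. This proves (1) with $\bG=(\Pi\hat g^{-1}\Pi^T)^{-1}$, the case $\varepsilon=0$ following by continuity.

Equivalently, $\bG(\dot q,\dot s)$ is the minimum of $\hat g(\bD)$ subject to $\Pi\bD=(\dot q,\dot s)$. Under the assumptions of (2), this constraint says that $S_0\bD=\dot\bA+\bA\Xi$ for some $\Xi$ of the stated form and that $\bD_{01}=\dot s+\Xi_{11}$. The entries $\bD_{21},\dots,\bD_{k1}$ are free, and vanish at the minimum.
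\end{proof}

\subsection{Slow motion along a valley}

\begin{definition}
A \emph{valley} is a smooth family $\bA(u)\in\mathcal S\cap\{\varepsilon=0\}$, defined for $u$ near $\K$, such that:
\begin{enumerate}
\item[(V1)] $\bA(u)$ is regular for the core, and the entries of $\bA(u)\bB(\bA(u))$ at $d$ fixed positions are $u_1,\dots,u_d$;
\item[(V2)] at $\bA(u)$, we have $\partial_q\psi=0$, and $\partial_q^2\psi$ is positive semi-definite with nullity $d$;
\item[(V3)] $\lambda(u)=\partial_\varepsilon\psi(\bA(u))>0$.
\end{enumerate}
\end{definition}

The functional $\psi$ takes a constant value $\psi_*$ on a valley, and the null space in (V2) is the tangent space of the valley. To check (V2) it suffices to check the same properties for $\varphi^*$ as a function of $(q,\bB)$ at $\varepsilon=0$, because $\partial_q^2\psi$ is a Schur complement of the Hessian of this function.

Let $\bG_0(u)$ be the form in $(\dot u,\dot s)\in\R^{d+1}$ obtained by restricting $\bG(\dot q,\dot s)$ to the $\dot q$ tangent to the valley. We define a number $c(u)$ and, when $c(u)\neq0$, the \emph{drift} $V(u)\in\R^d$ by
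\begin{equation}\label{eq:drift}
\bG_0^{-1}\begin{bmatrix}\nabla\lambda\\ \lambda\end{bmatrix}=c\begin{bmatrix}-V\\1\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:slow}
Suppose that $c>0$ and $\Vert V'\Vert<1/2$ on $\K$, and that $V$ is inward. Then ALS for the full problem simulates $V$, with $\kappa=1$, at the positions in (V1). Along these runs the core columns of $\bY^t$ are bounded, and $\varepsilon_t\asymp1/t$ and $\psi(\bA^t)-\psi_*\asymp1/t$ for large $t$.
\end{theorem}

\begin{proof}
Choose tubular coordinates $q\leftrightarrow(u,\nu)$ in which the valley is $\{\nu=0\}$, and put $s=\log\varepsilon$. The relations \eqref{eq:norm} keep their form in these coordinates. Let $\K'$ be a slightly larger concentric ball on which $c>0$ and $\Vert V'\Vert\le1/2$. We extend $V$ to a bounded $\frac12$-Lipschitz field on $\R^d$ by composing it with the projection onto $\K'$, and write $\Phi$ for its flow. We study steps starting in
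\[
\mathcal N=\{u\in\K',\ \varepsilon>0,\ \varepsilon+|\nu|\le\delta_0\}.
\]
The constants $C$ below do not depend on the starting point, on the time, or on the small number $\delta_0$. With $E=\varepsilon^2+|\nu|^2$ and $\bH(u)=\partial_\nu^2\psi\succ0$, Taylor's formula gives
\begin{equation}\label{eq:f}
f_\nu=\bH\nu+O(\varepsilon+|\nu|^2),\qquad (f_u,f_s)=\varepsilon(\nabla\lambda,\lambda)+O(E).
\end{equation}

\emph{Step 1: normal contraction.} Let $\mathbf M\succ0$ be the $(\nu,\nu)$ block of $\bG^{-1}$ on the valley and $\mathbf T=\bI-\mathbf M\bH$. By \eqref{eq:norm} and \eqref{eq:f}, $\nu^+=\mathbf T\nu+O(\varepsilon+|\nu|^2)$. The second-order terms of the inequality in \eqref{eq:norm} at $\varepsilon=0$ give
\[
\mathbf T^T\bH\mathbf T\preceq\bH-\bH\mathbf M\bH .
\]
Thus $\mathbf T$ is a uniform contraction for the norm $|\nu|_u=(\nu^T\bH(u)\nu)^{1/2}$. For small $\delta_0$ there are therefore fixed numbers $0<\theta_0<\theta<1$ such that, on $\mathcal N$,
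\begin{equation}\label{eq:fast}
|\nu^+|_{u^+}\le\theta_0|\nu|_u+C\varepsilon,\qquad \varepsilon^+\ge\theta\varepsilon .
\end{equation}

\emph{Step 2: the slow variables.} Multiply the equality in \eqref{eq:norm} by the value of $\bG$ at $\bA(u)$, and keep the rows corresponding to $(u,s)$. If $\bG_1(u)$ is the block coupling $(u,s)$ to $\nu$, we obtain
\[
\bG_0\,(u^+-u,\ s^+-s)+\bG_1\,(\nu^+-\nu)=-\varepsilon(\nabla\lambda,\lambda)+O(E).
\]
Set $(\tilde u,\tilde s)=(u,s)+\bG_0(u)^{-1}\bG_1(u)\nu$. The variation of the matrix $\bG_0^{-1}\bG_1$ during a step contributes $O(E)$, and so does replacing $\varepsilon V(u)$ by $\varepsilon V(\tilde u)$. By \eqref{eq:drift},
\begin{equation}\label{eq:slow}
\tilde u^+=\Phi^{\varepsilon c(u)}(\tilde u)+O(E),\qquad \tilde s^+=\tilde s-\varepsilon c(u)+O(E).
\end{equation}

\emph{Step 3: the iterates stay in $\mathcal N$.} Start with $u_0$ inside $\K$, $\varepsilon_0>0$ and $\delta=\varepsilon_0+|\nu_0|$ small. Put $\sigma_j=\sum_{l<j}\varepsilon_lc(u_l)$, and assume that the iterates $0,\dots,t-1$ lie in $\mathcal N$. For $j\le t$, \eqref{eq:fast} yields
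\begin{equation}\label{eq:nu}
|\nu_j|\le C(\theta^j\delta+\varepsilon_j),\qquad E_j\le C(\theta^{2j}\delta^2+\varepsilon_j^2).
\end{equation}
For small $\delta_0$, the error of order $\varepsilon_j^2$ in the second equation of \eqref{eq:slow} is at most $\frac12\varepsilon_jc(u_j)$. Summing this equation gives $\varepsilon_j\le C\varepsilon_0e^{-\sigma_j/2}$. Hence $\sigma_j\le C\delta j$ and
\[
\sum_{j<t}\varepsilon_j^2\le C\varepsilon_0\sum_{j<t}(\sigma_{j+1}-\sigma_j)e^{-\sigma_j/2}\le C\varepsilon_0 .
\]
The errors are thus summable, and summing the same equation again gives the first of the estimates
\begin{equation}\label{eq:sum}
\varepsilon_j\asymp\varepsilon_0e^{-\sigma_j}\quad(j\le t),\qquad \sum_{j<t}e^{\sigma_{j+1}/2}E_j\le C\delta .
\end{equation}
The second follows from the first, from \eqref{eq:nu} and from $\sigma_j\le C\delta j$.

Let $w_j=\Phi^{-\sigma_j}(\tilde u_j)$. Since $\Phi^\tau$ is $e^{|\tau|/2}$-Lipschitz, \eqref{eq:slow} gives $|w_{j+1}-w_j|\le Ce^{\sigma_{j+1}/2}E_j$. Consequently $|w_t-u_0|\le C_1\delta$ for a constant $C_1$. We now require
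\begin{equation}\label{eq:start}
C_1\delta<\dist(u_0,\partial\K),
\end{equation}
after enlarging $C_1$ so that this forces $\delta$ to be as small as needed. Then $w_t\in\K$, so $\tilde u_t\in\K$. As $|u_t-\tilde u_t|+\varepsilon_t+|\nu_t|\le C\delta$, the iterate $t$ lies in $\mathcal N$. By induction all iterates do, and they are regular. We take for $\mathcal A$ the open set of matrices whose renormalization has $u_0$ inside $\K$, has $\varepsilon_0>0$ and satisfies \eqref{eq:start}.

\emph{Step 4: asymptotics.} By \eqref{eq:sum}, $e^{\sigma_{t+1}}-e^{\sigma_t}\asymp\varepsilon_0$, so $e^{\sigma_t}\asymp1+\varepsilon_0t$. For a fixed starting point it follows that $\sigma_t=\log t+O(1)$, $\varepsilon_t\asymp1/t$, $\nu_t=O(1/t)$ and $\psi(\bA^t)-\psi_*=\varepsilon_t\lambda(u_t)+O(1/t^2)$. The $w_t$ converge, locally uniformly on $\mathcal A$, to a continuous limit $w\in\K$. The Lipschitz bound gives
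\[
|\Phi^{\sigma_t}(w)-\tilde u_t|\le C\sum_{j\ge t}e^{(\sigma_{j+1}-\sigma_t)/2}E_j=O(1/t).
\]
The core columns of $\bY^t$ are smooth functions of $(u_t,\nu_t,\varepsilon_t)$, so (V1) gives item~2 of Definition~\ref{d:sim}. Item~3 follows because $u\mapsto\ran\bA(u)$ is an embedding and $\sigma_{t+1}-\sigma_t\to0$.

Finally, let $w_*$ be inside $\K$. Fix $\nu_0=0$ and $\varepsilon_0=\delta$ with $3C_1\delta<\dist(w_*,\partial\K)$. The continuous map $u_0\mapsto w_*+u_0-w(u_0)$ sends the closed ball of center $w_*$ and radius $C_1\delta$ into itself. At a fixed point, which exists by Brouwer's theorem, $w(u_0)=w_*$.
\end{proof}

In our constructions the drift is the solution of a linear least-squares problem.

\begin{corollary}\label{c:drift}
Suppose that all $\gamma_m$ vanish, that $\ba_0(u)=0$ and that $\lambda$ is constant. Then $c>0$, and $V(u)$ is the first component of the minimizer $(V,\Xi)$ of
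\begin{equation}\label{eq:ls}
g_{\bA(u)}\big(\bA'(u)V+\bA(u)\Xi\big)+\rho^2(\Xi_{11}-1)^2,\qquad \Xi_{21}=\dots=\Xi_{k1}=0 .
\end{equation}
\end{corollary}

\begin{proof}
The number $c/\lambda$ is a diagonal entry of $\bG_0^{-1}$, so it is positive. Equation \eqref{eq:drift} with $\nabla\lambda=0$ says that $V$ minimizes the form $\bG_0(V,-1)$. Apply \eqref{eq:G}.
\end{proof}

\section{Arbitrary dynamics of the imputed values on open sets of data}\label{s:open}

\begin{theorem}\label{th:open}
Let $k\ge2$, $r\ge1$, $\eta>0$, and let $v$ be an inward field on $\K$. There are a binary weight matrix $\bW$, $d$ missing positions and a nonempty open set of data matrices such that, for each $\bX$ in this set:
\begin{enumerate}
\item exactly one matrix of rank at most $k$ agrees with $\bX$ on $\Omega$;
\item at these positions ALS simulates an inward field $v_\bX$ with $\Vert v_\bX-v\Vert_{C^r(\K)}<\eta$;
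\item along these runs all columns of $\bY^t$ but one are bounded, and the cost decreases to a positive limit at the exact order $1/t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build the core by assigning to each row and column a \emph{nominal vector} depending on $u$. The nominal datum at an observed position is the scalar product of the two nominal vectors, with one exception. These products will not depend on $u$. We abbreviate $(\alpha,\beta,0,\dots,0)\in\R^k$ to $(\alpha,\beta)$.

\emph{Step 1: base and inputs.} Take the rows $\ba_0=0$ and $\ba_m=\be_m$ and the columns $\bb_m=\be_m$, for $m=1,\dots,k$. This block is fully observed, and the exceptional datum is
\[
\bX_{01}=-\tfrac12 .
\]
In addition to the entries specified below, each further core column is observed on rows $3,\dots,k$, and each further row on columns $3,\dots,k$.

For $m=1,\dots,d$, add an \emph{input row} $(u_m,1)$, observed on column $2$, and an \emph{input column} $(1/u_m,0)$, observed on rows $0$ and $2$ and on this input row. The $d$ positions of the theorem are those of the input rows in column $1$. They are missing, and their nominal values are $u_1,\dots,u_d$.

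\emph{Step 2: arithmetic.} We use a variant of the von Staudt constructions familiar from~\cite{Mn}. A constant row $(\alpha,1)$ can be added by observing it on columns $1$ and $2$. Each line of the following table adds a column, observed on two existing rows, and then a row, observed on this column and on one base column.
\[
\begin{array}{l|l|l|c}
\text{existing rows}&\text{new column}&\text{new row}&\text{base column}\\ \hline
(h,0),\ (0,1)&(1/h,\,0)&(h,1)&2\\
(h,1),\ (1,0)&(-1,\,h)&(0,1/h)&1\\
(h_1,1),\ (h_2,1)&(1,\,-h_2)/(h_1-h_2)&(h_1-h_2,\,0)&2\\
(h_1,1),\ (0,1/h_2)&(h_2/h_1,\,-h_2)&(h_1/h_2,\,0)&2
\end{array}
\]
Here $h,h_1,h_2$ are functions of $u$, and the denominators must not vanish on $\K$. All the observed scalar products are $0$ or $\pm1$. Each new vector is observed against exactly $k$ earlier vectors, and these are linearly independent.

Consider the nowhere vanishing functions $h$ on $\K$ for which a row $(h,1)$ can be constructed. They include the $u_m$ and the nonzero constants, and they are closed under quotients and nowhere vanishing differences. They are therefore closed under products and nowhere vanishing sums. Since $\K\subset(0,\infty)^d$, they include the nonzero polynomials with nonnegative coefficients and, by taking differences, all polynomials without zeros on $\K$.

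Choose polynomials $P_m$ such that $v^*=(u_1P_1,\dots,u_dP_d)$ is inward and within $\eta/2$ of $v$ in $C^r(\K)$. For a large constant $C$, the polynomials $Q_m^\pm=C\pm P_m/(4C)$ are positive on $\K$, and $(Q_m^+)^2-(Q_m^-)^2=P_m$. We construct the rows $(1/u_m,1)$, $(0,1/u_m)$ and $(0,1/Q_m^\pm)$.

\emph{Step 3: programming the metric.} For a large $N$, add the following columns, each with exactly $k$ observed entries:
\begin{enumerate}
\item[(a)] $N^{3/2}\be_m$ for $m=2,\dots,k$, observed on rows $1$ and $2$;
\item[(b)] $N(0,u_m)$ for $m=1,\dots,d$, observed on the rows $(0,1/u_m)$ and $(1,0)$;
\item[(c)] $N^{1/2}(Q/h,-Q)$, observed on the rows $(h,1)$ and $(0,1/Q)$, for each of the pairs $(h,Q)=(u_m,Q_m^-)$ and $(h,Q)=(1/u_m,Q_m^+)$.
\end{enumerate}
This completes the core. We append the barrier column with $\rho=N^{3/2}$ and $\gamma_m=0$.

\emph{Step 4: the valley and its persistence.} Each nominal vector is observed against vectors which span $\R^k$. Let $J$ consist of the base and input columns. These are the core columns observed on row $0$, and the block $I\times J$ is fully observed.

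At $\varepsilon=0$, the cost of this block depends only on $\bz$ and on the matrix $\bB'$ formed by the last $k-1$ coordinates of the columns in $J$. For the nominal data, its expansion at the nominal point is
\[
\tfrac18+\tfrac12\big(|\bz|^2+\Vert d\bB'\Vert_F^2+\bz\cdot d\bb_1'\big)+\text{higher-order terms},
\]
where $d\bb_1'$ is the first column of the increment $d\bB'$. This is a nondegenerate minimum. It persists and varies smoothly when all the data, including the $\gamma_m$, are perturbed.

Let $u$ denote the first coordinates of the input rows. We list the unknowns other than $\bz$, $\bB'$ and $u$, together with the observed core entries outside $I\times J$:
\begin{itemize}
\item the first coordinates of the base columns, with their entries on row $1$;
\item the last $k-1$ coordinates of each input row, with its entries on columns $2,\dots,k$;
\item the first coordinate of each input column, with its entry on its input row;
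\item each later vector, in order of construction, with its $k$ entries against earlier vectors.
\end{itemize}
The Jacobian of these entries with respect to these unknowns is block triangular with invertible diagonal blocks. Hence $\bz$, $\bB'$, $u$ and these entries are local coordinates for $(q,\bB)$. In them, $\varphi^*$ is the cost of the block plus half the squared distance from the listed entries to their data.

By the implicit function theorem and the compactness of $\K$, every $\bX$ near the nominal data has a family of local minimizers on $\{\varepsilon=0\}$, smooth in $(\bX,u)$ and with Hessian of nullity $d$. For the nominal data it is the nominal family, and $\lambda=\frac12$, because only the entry $(0,1)$ has a nonzero residual. For nearby data, the map from $u$ to the $d$ imputed values is close to the identity, and we reparametrize the family by these values. We obtain a valley depending smoothly on $\bX$.

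\emph{Step 5: the drift.} For the nominal data, Corollary~\ref{c:drift} applies. With $\bE=\be_1\be_1^T$, the function \eqref{eq:ls} equals
\[
N^3\Vert\Xi-\bE\Vert_F^2+N^2\mathcal Q_2(V,\Xi)+N\mathcal Q_1(V,\Xi)+\mathcal Q_0(V,\Xi).
\]
The first term comes from (a) and the barrier column. The $\mathcal Q_i$ are positive semi-definite forms independent of $N$, where $\mathcal Q_2$ comes from (b), $\mathcal Q_1$ from (c) and $\mathcal Q_0$ from the other columns.

Let a dot denote differentiation along $V$. At $\Xi=\bE$, a row $(\alpha,\beta)$ of $\bA$ gives the row $(\dot\alpha+\alpha,\dot\beta)$ of $\bA'V+\bA\Xi$. A column (c) therefore contributes $Q^2(1+\dot h/h)^2+(\dot Q/Q)^2$ to $\mathcal Q_1$. We find
\[
\mathcal Q_2(V,\bE)=\sum_m\frac{V_m^2}{u_m^2},\qquad
\mathcal Q_1(V,\bE)=\mathcal Q_1(0,\bE)-2\sum_m\frac{P_mV_m}{u_m}+O(|V|^2).
\]
In particular $(0,\bE)$ is in the null space of $\mathcal Q_2$. Substitute $V=\tilde V/N$ and $\Xi=\bE+N^{-3/2}\tilde\Xi$, and drop the constant term. As $N\to\infty$, the coefficients of the resulting quadratic polynomial converge in $C^r(\K)$ to those of
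\[
\Vert\tilde\Xi\Vert_F^2+\sum_m\Big(\frac{\tilde V_m^2}{u_m^2}-\frac{2P_m\tilde V_m}{u_m}\Big).
\]
This polynomial is strictly convex and is minimized at $\tilde V=v^*$, $\tilde\Xi=0$. Hence $NV\to v^*$ in $C^r(\K)$.

Fix $N$ so large that $NV$ is inward and within $\eta$ of $v$, and that $\Vert V'\Vert<1/2$. By \eqref{eq:drift}, $c$ and $V$ are smooth in $(\bX,u)$. These conditions, together with $c>0$ and $\psi_*>0$, thus hold on a neighborhood of the nominal data. Theorem~\ref{th:slow} gives assertions 2 and 3 with $v_\bX=NV$ and $\kappa=1/N$.

\emph{Step 6: unique completion.} The block of $\bX$ on rows and columns $1,\dots,k$ is invertible. Any completion of rank at most $k$ thus has a unique factorization with $\ba_m=\be_m$ for $m=1,\dots,k$. Order the remaining vectors as follows: base columns, row $0$, input columns, input rows, the later vectors in order of construction, and the barrier column. Each has exactly $k$ observed entries against earlier vectors, and each observed entry is used once.

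Completing $\bX$ therefore amounts to solving a sequence of $k\times k$ linear systems. Their determinants are, successively, rational functions of $\bX$. None vanishes identically, since none vanishes at data generated by vectors in general position. Removing an algebraic hypersurface from our neighborhood gives assertion 1.
\end{proof}

\begin{corollary}
Let $k\ge2$.

(1) There are a pattern $\Omega$ and a nonempty open set of uniquely completable data such that, for each of these data, the accumulation points of $\ran(\bA^t)$ form a closed curve for a nonempty open set of starting points. In particular, if the observed data and the entries of $\bA^0$ are independent standard Gaussian variables, the subspaces fail to converge with positive probability.

(2) For another pattern, and again on open sets of data and starting points, three imputed values approach a chaotic hyperbolic attractor. Each trajectory in its basin inside $\K$ is followed by some run.
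\end{corollary}

\begin{proof}
Hyperbolic attractors of flows, including hyperbolic attracting periodic orbits, have open basins and persist under $C^1$-small perturbations~\cite{Ro}. Apply Theorem~\ref{th:open} with small $\eta$ to a planar field with an attracting hyperbolic cycle, and to a field in $\R^3$ containing a suspended Plykin attractor. The preimage of the basin under $w$ is open and nonempty. The probabilistic statement follows from Fubini's theorem.
\end{proof}

\begin{remark}
Requiring more than $k$ observations in each row and column does not restore convergence. Replace each row and column of one of these problems by $m$ identical copies. After one iteration the copies have identical factors, and the algorithm coincides with the original one. By continuity of this first iteration, nonconvergence still occurs from an open set of starting points. We do not claim openness in the data for the enlarged pattern. $\blacksquare$
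\end{remark}

\section{Arbitrary dynamics of the fitted values}\label{s:fit}

In the preceding construction the fitted values are constant along the valley, so they converge. We now make them move, including for the original rank-one NIPALS algorithm.

\begin{theorem}\label{th:fit}
Let $k\ge1$, $r\ge1$, $\eta>0$, and let $v$ be an inward field on $\K$. There are a binary weight matrix $\bW$, a data matrix $\bX$ and $d$ \emph{observed} positions at which ALS simulates an inward field within $\eta$ of $v$ in $C^r(\K)$.
\end{theorem}

\begin{proof}
We may assume that $v$ is polynomial. The identity
\[
P\,dQ=\tfrac12(P\,dQ-Q\,dP)+\tfrac12\big(1\,d(PQ)-PQ\,d1\big)
\]
shows that there are finitely many polynomials $P_l,Q_l$ with
\begin{equation}\label{eq:form}
\sum_l(Q_l\,dP_l-P_l\,dQ_l)=-\sum_mv_m\,du_m .
\end{equation}
Steps 1 to 4 treat the case $k=1$.

\emph{Step 1: a family of vectors.} We construct a vector $\bh(u)\in\R^M$ with $h_1=1$ and $h_{1+m}=u_m$, together with a finite set $\mathcal L$ of linear forms and diagonal quadratic forms vanishing at every $\bh(u)$.

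A linear combination of existing coordinates is appended along with the linear form which defines it. To append a product $h=xy$ of existing coordinates, we first append $x+y$ and $x-y$. We then append $h$, $h+1$ and $h-1$, along with the two linear forms relating these three coordinates to $h_1$ and the diagonal form expressing
\[
(h+1)^2-(h-1)^2-(x+y)^2+(x-y)^2=0 .
\]
In both operations, the linearized relations determine the increments of the new coordinates from those of the old ones. In this way we append, for each $l$, the five coordinates
\[
(P_l+1)/2,\quad(P_l-1)/2,\quad(Q_l+1)/2,\quad(Q_l-1)/2,\quad P_lQ_l .
\]
Next, for a large integer $L$, we append $Lu_1,\dots,Lu_d$. With $R=L^2$, the last coordinate is $h_M=(R^2-\sum_{i<M}h_i^2)^{1/2}$, and it comes with the diagonal form $\zeta\mapsto|\zeta|^2-R^2\zeta_1^2$.

Thus $|\bh|=R$, and the derivatives of $h_M$ are bounded as $L\to\infty$. The linearization of the last relation forces $\zeta_1=0$ when $\zeta\perp\bh$. Consequently
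\begin{equation}\label{eq:ker}
\{\zeta\perp\bh:\ \ell'(\bh)\zeta=0\text{ for all }\ell\in\mathcal L\}=\ran\bh'(u),\qquad \bh'^{\,T}\bh'=L^2\bI_d+O(1),
\end{equation}
where the last estimate holds in $C^r(\K)$.

\emph{Step 2: a problem with positive weights.} Fix $l$ and omit it from the notation. Let $\hat P$ and $\check P$ be the linear forms on $\R^M$ given by the sum and the difference of the coordinates $(P+1)/2$ and $(P-1)/2$. At $\bh(u)$ they take the values $P$ and $1$, and $\hat P\check P$ is a diagonal form. Define $\hat Q$ and $\check Q$ likewise, and let $\mu$ be the coordinate with value $PQ$. For $\ba,\bb\in\R^M$ put
\[
T_l(\ba,\bb)=(\hat P\check P)(\ba)\,(\hat Q\check Q)(\bb)-\hat P(\ba)\hat Q(\bb)-(\check P-\check Q)(\ba)\,\mu(\bb).
\]
At $\ba=\bb=\bh(u)$, the two partial differentials of $T_l$ are both equal to $PQ\,\check Q$. Hence $(\bh(u),\bh(u))$ is a stationary point of both
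\begin{align*}
F_0(\ba,\bb)&=\tfrac12|\ba|^2|\bb|^2-R^2\,\ba\cdot\bb,\\
F_1(\ba,\bb)&=\sum_{\ell\in\mathcal L}\ell(\ba)\ell(\bb)+\sum_l\big(T_l(\ba,\bb)-T_l(\bb,\ba)\big).
\end{align*}
The function $F=F_0+\frac\delta2F_1$ has the form $\frac12\sum\bar\bW_{ij}a_i^2b_j^2-\sum\mathbf Z_{ij}a_ib_j$. For small rational $\delta>0$, the $\bar\bW_{ij}$ are positive rationals. Up to a constant, $F$ is then the rank-one cost with weights $\bar\bW$ and data $\bar\bX_{ij}=\mathbf Z_{ij}/\bar\bW_{ij}$.

The points $(s\bh(u),\bh(u)/s)$, $s>0$, are stationary for $F_0$ and $F_1$. The $d+1$ directions tangent to this family therefore lie in the null spaces of both Hessians. For the increment $(\zeta+\chi,\zeta-\chi)$, the second-order term of $F_0$ is
\[
2(\bh\cdot\zeta)^2+2\big(R^2|\chi|^2-(\bh\cdot\chi)^2\big).
\]
It is nonnegative. Modulo the scaling direction $\chi=\bh$, it vanishes exactly when $\chi=0$ and $\zeta\perp\bh$. On this subspace the second-order term of $F_1$ is $\sum_\ell(\ell'(\bh)\zeta)^2$, which by \eqref{eq:ker} vanishes only on $\ran\bh'$. For small $\delta$, the Hessian of $F$ is thus positive semi-definite with nullity $d+1$, uniformly for $u$ near $\K$.

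Let $\bar g(\Delta)=\sum\bar\bW_{ij}\Delta_i^2h_j^2$ be the metric of this problem. The part of $\bar g(\bh'V+\bh)$ which is linear in $V$ is the derivative of $\sum\bar\bW_{ij}a_i^2b_j^2$ with respect to $\ba$ along $\bh'V$. Only the quartic terms of the $T_l$ contribute to it, and by \eqref{eq:form} it equals $-\delta\,v\cdot V$. The minimizer of $\bar g(\bh'V+\bh)$ is therefore
\[
V_1=\frac{\delta}{2R^2}\big(\bh'^{\,T}\bh'+O(\delta)\big)^{-1}v .
\]
Put $\kappa=\delta/(2L^6)$. Taking first $L$ large and then $\delta$ small makes $V_1/\kappa$ as close to $v$ in $C^r(\K)$ as we wish, with $\Vert V_1'\Vert<1/2$. We fix $L$ and $\delta$, and multiply $\bar\bW$ and $F$ by a common denominator so that the weights become positive integers. This does not change $V_1$.

\emph{Step 3: replacing weights by missing values.} Let $\pi$ be a large prime, and choose sets $S_{ij}\subset\mathbb F_\pi$ with $\bar\bW_{ij}$ elements. The new matrix has rows $(i,x)$ and columns $(j,y)$, with $x,y\in\mathbb F_\pi^2$. An entry is observed, with value $\bar\bX_{ij}$, when
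\[
x_1y_1+x_2+y_2\in S_{ij}.
\]
The incidence matrix $\mathbf N$ of one equation $x_1y_1+x_2+y_2=s$ has row and column sums $\pi$. The entry $(x,x')$ of $\mathbf N\mathbf N^T$ is $\pi$ if $x=x'$, is $1$ if $x_1\ne x_1'$, and is $0$ otherwise. Hence $\mathbf N\mathbf N^T\preceq\pi\bI+\mathbf 1\mathbf 1^T$. The pattern $\mathbf N_{ij}$ of the block $(i,j)$ thus has row and column sums $\pi\bar\bW_{ij}$, and norm at most $\sqrt\pi\,\bar\bW_{ij}$ on vectors of mean zero.

The point $a_{(i,x)}=h_i(u)$, $b_{(j,y)}=h_j(u)$ is stationary, since the partial derivatives there are $\pi$ times those of $F$. For increments $\alpha_i,\beta_j\in\R^{\pi^2}$, its Hessian form is
\[
\sum_{i,j}\Big(\pi\bar\bW_{ij}\big(h_j^2|\alpha_i|^2+h_i^2|\beta_j|^2\big)+2(2h_ih_j-\bar\bX_{ij})\,\alpha_i^T\mathbf N_{ij}\beta_j\Big).
\]
It splits into a part on the blockwise constant increments and a part on the increments with mean zero in each block. The first part is $\pi^3$ times the Hessian of $F$. The second is at least $(\pi R^2-O(\sqrt\pi))(|\alpha|^2+|\beta|^2)$. For large $\pi$, the Hessian is again positive semi-definite with nullity $d+1$. On blockwise constant increments the metric is $\pi^3\bar g$.

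\emph{Step 4: the barrier.} Designate one of the rows $(1,x)$ as row $1$. Add a row $0$, and a column observed on rows $0$ and $1$ with the data $-\frac12$ and $1$. This is the core. On $\mathcal S$ we have $a_1=1$, which removes the scaling direction. The new column adds $\frac12(\varepsilon+\frac12)^2/(1+\varepsilon^2)$ to $\psi$.

Our family is regular because $h_1=1$ and all $\bar\bW_{ij}$ are positive. It is therefore a valley with $\lambda=\frac12$, and $u_m$ is the fitted value at any observed position of the block $(1+m,1)$. Append the barrier column. By Corollary~\ref{c:drift}, the drift is obtained by minimizing
\[
\pi^3\bar g(\bh'V+\xi\bh)+\xi^2+\rho^2(\xi-1)^2 .
\]
Thus $V=\xi V_1$, where $\xi\to1$ in $C^r(\K)$ as $\rho\to\infty$. For large $\rho$, Theorem~\ref{th:slow} shows that ALS simulates $V/\kappa$.

\emph{Step 5: higher ranks.} For $k\ge2$, add to the core $k-1$ rows, labelled $2,\dots,k$, and $k-1$ columns, all fully observed. Their data are $\tau\bI_{k-1}$ on the intersection and zero elsewhere. Pad the old vectors with zeros, and give the new rows and columns the vectors $\be_m$ and $\tau\be_m$. Let $\alpha_i$ and $\beta_j$ now denote the last $k-1$ coordinates of the old rows and columns. Let $\chi$ collect the first coordinates of the new columns and $\Lambda$ the increments of their other coordinates. To second order, these variables add to the old cost
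\[
\sum_{(i,j)\text{ old, observed}}(a_ib_j-\bX_{ij})\,\alpha_i\cdot\beta_j+\tfrac12\sum_j|\beta_j|^2+\tfrac12\sum_i|a_i\chi+\tau\alpha_i|^2+\tfrac12\Vert\Lambda\Vert_F^2 .
\]
Since $a_1=1$ and $\alpha_1=0$ on $\mathcal S$, the last three terms are positive definite in $(\tau\alpha,\beta,\chi,\Lambda)$. In these variables the first term is $O(1/\tau)$. For large $\tau$ we thus have a valley of rank $k$, again with $\lambda=\frac12$.

Take the barrier column with $\gamma_m=0$. In \eqref{eq:ls} the old columns involve only $V$ and $\Xi_{11}$, exactly as before. The new columns involve only the other entries of $\Xi$, which vanish at the minimum. The drift is unchanged, and Theorem~\ref{th:slow} applies.
\end{proof}

\section{Two convergence results}\label{s:pos}

The unbounded column in Theorem~\ref{th:fit} cannot be avoided and, for $k=1$, neither can the special choice of data. The two proofs adapt the arguments used for rank-one tensor approximation by Uschmajew~\cite{Us} and by Wang and Chu~\cite{WC}, respectively. We use the \L ojasiewicz inequality~\cite{Lo} in the following form. Given a polynomial $F$, a compact set and a value $F_\infty$, there are $C$ and $\theta\in(0,1)$ such that $|F-F_\infty|^\theta\le C|\nabla F|$ at all points of this set where $|F-F_\infty|$ is small enough.

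\begin{theorem}\label{th:pos}
Let $\bW$ be any nonnegative weight matrix, and allow any choice of minimizers in \eqref{eq:ALS}.

(1) If $\bY^t$ is bounded, then $\sum_t\Vert\bY^{t+1}-\bY^t\Vert_\bW<\infty$, so the fitted values converge. In particular, $\bY^t$ always converges when all weights are positive.

(2) If $k=1$, then for almost every $\bX$ the fitted values converge from every starting point.
\end{theorem}

\begin{proof}
Put $\bY^{t+1/2}=\bA^{t+1}\bB^t$ and $\bR^s=\bW\odot(\bY^s-\bX)$, where $\odot$ is the entrywise product. Let $\phi_t$ be the excess of the cost of $\bY^t$ over the limiting cost, and let $d_t$ and $d_t'$ be the $\bW$-lengths of the two half-steps from $\bY^t$ to $\bY^{t+1}$. The normal equations give
\begin{equation}\label{eq:ne}
(\bA^t)^T\bR^t=0,\qquad\bR^{t+1/2}(\bB^t)^T=0,\qquad\phi_t-\phi_{t+1}=\tfrac12(d_t^2+d_t'^{\,2}).
\end{equation}

(1) From a thin singular value decomposition $\bY^t=\mathbf U\Sigma\mathbf V^T$ with $\Sigma$ invertible, form $\bar\bA=\mathbf U\Sigma^{1/2}$ and $\bar\bB=\Sigma^{1/2}\mathbf V^T$, padded with zeros if necessary. These factors are bounded. By \eqref{eq:ne}, $\bar\bA^T\bR^t=0$ and $\bR^t\bar\bB^T=(\bR^t-\bR^{t+1/2})\bar\bB^T$. Hence $|\nabla\varphi^*(\bar\bA,\bar\bB)|\le Cd_t$, and the \L ojasiewicz inequality gives $\phi_t^\theta\le Cd_t$ for large $t$.

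If $\phi_t=0$, all later steps have length zero. Otherwise $\phi_t-\phi_{t+1}\ge\frac14d_t(d_t+d_t')$ and the concavity of $x^{1-\theta}$ give
\[
d_t+d_t'\le C\phi_t^{-\theta}(\phi_t-\phi_{t+1})\le C'\big(\phi_t^{1-\theta}-\phi_{t+1}^{1-\theta}\big),
\]
which is summable. For positive weights, $\Vert\cdot\Vert_\bW$ is a norm and the decrease of the cost bounds $\bY^t$.

(2) The fitted values are bounded and their increments tend to zero, so their accumulation set in $\R^\Omega$ is connected. Let $y$ be an accumulation point, with support $S$. Passing to a subsequence along which the factors have constant signs, we see that $y$ lies on one of the finitely many manifolds
\[
\mathcal T=\{y:\ y_{ij}=s_{ij}e^{\alpha_i+\beta_j}\text{ on }S,\ y_{ij}=0\text{ off }S,\ \alpha\in\R^p,\ \beta\in\R^n\},\qquad s_{ij}=\pm1 .
\]
The tangent space of $\mathcal T$ at $y$ is spanned by the restrictions of $y$ to single rows and single columns. By \eqref{eq:ne}, $\bX-y$ is $\bW$-orthogonal to all of them.

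The map $(y,\nu)\mapsto y+\nu$ from the $\bW$-normal bundle of $\mathcal T$ to $\R^\Omega$ is a smooth map between manifolds of equal dimension. By Sard's theorem, almost every $\bX$ is a regular value of all these maps, and then has countably many preimages. The accumulation set is countable and connected, so it is a point.
\end{proof}

\begin{remark}
The regularized cost of Boumal and Absil~\cite{BA} is a WLRA cost with positive weights. For such weights, \eqref{eq:ne} shows that the limit $\bY$ and $\bR=\bW\odot(\bY-\bX)$ satisfy $\bY^T\bR=0$ and $\bR\bY^T=0$. At the level of the products $\bY^t$, this answers the first-order part of the question in~\cite[Remark~4.1]{Te}. We do not address its second-order part. $\blacksquare$
\end{remark}

\section{Conclusions and discussion}\label{s:con}

With missing values, the monotone decrease of a polynomial cost puts essentially no restriction on the asymptotic dynamics of ALS. From rank two on, this remains true for generic data, a unique exact solution and nonsingular regressions at every step.

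The barrier column and the columns which program the drift in Section~\ref{s:open} have zero residual at all regular points. They contribute nothing to the variable projection functional or to its derivatives, and act only through the metric $g$. The drift is thus an effect of the alternating scheme itself. Since it takes place in logarithmic time, a finite computation would show it as stagnation, with imputed values that seem to have settled.

Our patterns are constructed for the purpose, and the results say nothing about uniformly random sampling. Two questions on generic data remain open. We do not know whether the fitted values always converge for almost all data when $k\ge2$, nor whether the subspace always converges for almost all data when $k=1$.

\end{document}
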